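\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\poly}{poly}

\title{Tight Time--Accuracy Tradeoffs for Training a Single ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
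We determine how the time needed to fit one ReLU to arbitrary data depends on both the optimal loss and the desired accuracy. Suppose that inputs and weights have norm at most one and that the optimal squared loss is at most $\eta$. We show that reaching additive error $\eps$ takes time exponential in
\[
\min\{\eta/\eps^2,\ \eta^2/\eps^3\}^{1\pm o(1)} .
\]
Without norm bounds, an $m^c$-approximation on $m$ samples takes time exponential in $m^{1-c-o(1)}$ for every $0<c<1$. This matches an algorithm of Dey, Wang and Xie along its whole tradeoff curve. The lower bounds assume that 3SAT has no $2^{N^{1-\Omega(1)}}$-time algorithm.

We also answer a question of Goel, Klivans, Manurangsi and Reichman, who asked whether their exponent $1/\eps^2$ survives when the output may have any norm. Up to lower-order terms, it survives if labels can be negative and drops to $1/\eps$ if they cannot.

Our main tool is a deterministic reduction from 3SAT that creates an arbitrary polynomial gap while keeping the number of errors of the optimal ReLU nearly linear in the size of the formula.
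\end{abstract}

\section{Introduction}

Fitting a single rectified linear unit (ReLU) by least squares is the smallest nonconvex problem in the training of neural networks. If some ReLU fits the data perfectly, linear programming finds it. Goel, Klivans, Manurangsi and Reichman~\cite{GKMR21} proved two lower bounds for the case where none does. First, the optimal loss is NP-hard to approximate within an almost polynomial factor. Second, for inputs and weights of bounded norm, additive error $\eps$ requires time $2^{\Omega(1/\eps^2)}$ under a hypothesis on Densest Subgraph.

The second bound is tight, but its instances have constant optimal loss, so it says little about data that a ReLU fits well. The first bound applies to such data, but does not identify the running time. We study the whole range between them.

\begin{definition}
A \emph{ReLU} is a function $f(\bx)=\pm[\bw\cdot\bx]_+$, where $[u]_+=\max\{u,0\}$. Its \emph{loss} on a sample $S=\{(\bx_i,y_i)\}_{i\in[m]}$ is $\cL(f;S)=\frac1m\sum_i(f(\bx_i)-y_i)^2$. Let $\cB^n$ be the unit ball of $\R^n$. For $S\subseteq\cB^n\times[-1,1]$, let $\opt$ be the least loss of a ReLU with $\bw\in\cB^n$.
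\end{definition}

\begin{definition}
In \emph{$(\eta,\eps)$-training}, the input is a sample $S\subseteq\cB^n\times[-1,1]$ with $\opt\le\eta$, and the output is a ReLU of loss at most $\opt+\eps$. In the \emph{strict} version the output must have $\bw\in\cB^n$. In the \emph{relaxed} version it may have any weight vector.
\end{definition}

The bounded 1-ReLU training problem of~\cite{GKMR21} is the strict version with $\eta=1$. The relaxed version is posed there as an open problem.

\begin{question}
How much time does training one ReLU take, as a function of how good the best fit is and of how close to it we must come?
\end{question}

\subsection{Our results}

All data are rational, and $|S|$ denotes the bit length of the input. The answer is given by
\[
\kappa=\min\Big\{\frac{\eta}{\eps^2},\frac{\eta^2}{\eps^3}\Big\}
\qquad\text{and}\qquad
\kappa^+=\min\Big\{\frac{1}{\eps},\frac{\eta^2}{\eps^3}\Big\}.
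\]
We begin with the upper bounds, whose proofs are short.

\begin{theorem}[Training Algorithms]\label{thm:alg}
Strict $(\eta,\eps)$-training can be solved in time $|S|^{O(1+\kappa)}$. For nonnegative labels, relaxed $(\eta,\eps)$-training can be solved in time $|S|^{O(1+\kappa^+)}$.
\end{theorem}

Our lower bounds use the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH90}.

\begin{hypothesis}\label{hyp}
For every $\delta>0$, satisfiability of 3CNF formulas with $N$ clauses cannot be decided in time $2^{O(N^{1-\delta})}$.
\end{hypothesis}

Each of the two running time assumptions in~\cite{GKMR21} implies Hypothesis~\ref{hyp}. We do not assume the Exponential Time Hypothesis, of which a refutation has been reported (see~\cite{Myr27}). A running time of $2^{o(N)}$ does not by itself contradict Hypothesis~\ref{hyp}.

\begin{theorem}[Tight Lower Bound for Additive Error]\label{thm:add}
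Assume Hypothesis~\ref{hyp}. Fix a rational $c\in[0,3/2)$ and $\delta\in(0,1)$, and let $\eta=\eps^c$. No algorithm solves, for all $\eps$,
\begin{enumerate}
\item strict $(\eta,\eps)$-training in time $|S|^{O(\kappa^{1-\delta})}$, even for nonnegative labels;
\item relaxed $(\eta,\eps)$-training in time $|S|^{O(\kappa^{1-\delta})}$; or
\item relaxed $(\eta,\eps)$-training for nonnegative labels in time $|S|^{O((\kappa^+)^{1-\delta})}$.
\end{enumerate}
\end{theorem}

Up to a power $1\pm o(1)$, the optimal exponent of the running time is therefore as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\eps\le\eta$ & $\eta\le\eps\le\eta^{2/3}$ & $\eps\ge\eta^{2/3}$\\\hline
strict, or labels of both signs & $\eta/\eps^2$ & $\eta^2/\eps^3$ & $O(1)$\\
relaxed, nonnegative labels & $1/\eps$ & $\eta^2/\eps^3$ & $O(1)$
\end{tabular}
\end{center}
The first column at $\eta=1$ answers the open problem of~\cite{GKMR21}. The middle column is our main result. There the algorithm may exceed the optimal loss by a polynomial factor, and the theorem says how much time each such factor saves.

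The same instances settle multiplicative approximation without norm bounds. For ReLUs with a bias, $[\bw\cdot\bx+b]_+$, Dey, Wang and Xie~\cite{DWX20} obtain ratio $m/k$ by solving $O(m^k)$ convex programs. This tradeoff is essentially optimal.

\begin{theorem}[Tight Lower Bound for Multiplicative Error]\label{thm:mult}
Assume Hypothesis~\ref{hyp}, and fix $0<c<1$ and $0<\delta<1-c$. The least loss of a ReLU with unrestricted weights cannot be approximated within a factor $m^c$ in time $|S|^{O(m^{1-c-\delta})}$. This holds with or without a bias.
\end{theorem}

Both tradeoffs come from one unconditional statement.

\begin{theorem}[Main Reduction]\label{thm:red}
Fix rationals $a,\gamma>0$. A deterministic polynomial-time algorithm maps any 3CNF formula with $N$ clauses, for $N$ large enough, to a sample $S\subseteq\cB^n\times[0,1]$ with $n\le m\le N^{1+a+\gamma}$ such that:
\begin{itemize}
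\item (Completeness) If the formula is satisfiable, then $\opt\le N^{-1-3a}$.
\item (Soundness) Otherwise every ReLU, with any weights and any bias, has loss greater than $N^{-1-2a-\gamma}$.
\end{itemize}
\end{theorem}

Our bounds degrade gradually if Hypothesis~\ref{hyp} is weakened. If 3SAT only requires time $2^{N^{\sigma-o(1)}}$, they hold with every exponent raised to the power $\sigma$. They apply to randomized algorithms if the hypothesis does.

\subsection{Related work}

The closest results are those of~\cite{GKMR21}: NP-hardness of the ratio $(nm)^{1/\poly\log\log(nm)}$, and the exponent $\Theta(1/\eps^2)$ for the strict problem at $\eta=1$. At that one point their bound is sharper than ours in lower-order terms, under a stronger hypothesis. Myrisiotis~\cite{Myr27} studies exact training, parameterized by the number of positive samples on which the ReLU is off. Under average-case assumptions, constant-factor approximation is hard even for improper learners~\cite{DKMR22}. Much better guarantees are possible for Gaussian or log-concave inputs~\cite{GKK19,DGKKS20}.

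For halfspaces with margin $\gamma$, Diakonikolas, Kane and Manurangsi~\cite{DKM19} give an $\alpha$-approximation with exponent $\tilde O(1/(\alpha\gamma)^2)$ and a nearly matching lower bound for constant $\alpha$. Our middle column has the same form, with $\alpha=\eps/\eta$ and $\gamma=\sqrt\eps$, and is tight for polynomially large $\alpha$. A tradeoff of the kind in Theorem~\ref{thm:mult} is known for Independent Set~\cite{CLN13}.

Our reduction draws on several earlier ideas. That short local lists can force a global solution underlies the combinatorial gap theorem of Barto and Kozik~\cite{BK22}. In algebraic form, it also underlies OpenAI's polynomial-factor hardness for the nearest codeword problem (see~\cite{Gao26}). Moving list elements along paths is the method of list agreement testing~\cite{GK23,DD24,BM24}. We also use routing~\cite{Ben65,DM11} and composition~\cite{AS98} as in PCP constructions, and the condensers of Guruswami, Umans and Vadhan~\cite{GUV09}, whose linear version was noted in~\cite{Che10}. The new point is to make the number of lists and their size nearly optimal at the same time.

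For $\eps\le\eta$ we encode cuts by sums of ReLUs, as in~\cite{FGS25}, and use the norm constraint as in~\cite{GKMR21}. Our algorithms combine the label thresholding and convex majorant of~\cite{DWX20}, the matching loss of~\cite{AHW95}, the Perceptron argument, and Maurey's sampling method~\cite{Pis81}.

\subsection{Organization of the Paper}

Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:open} lists open questions. Complete proofs are in the appendices. Appendix~\ref{sec:prelim} collects tools. Appendix~\ref{sec:relu} derives the main lower bounds from a gap theorem for local distributions, which is proved in Appendix~\ref{sec:gap}. Appendix~\ref{sec:cut} treats $\eps\le\eta$, and Appendix~\ref{sec:alg} gives the algorithms.

\section{Proof Overview}\label{sec:overview}

\paragraph{The Exponent $\eta^2/\eps^3$.}
A convex surrogate for the loss overcharges the samples that have a positive label but on which the optimal ReLU is off. In time $m^{O(k)}$ we can guess all optimal preactivations to within $1/\sqrt k$. The overcharge on such a sample is then $O(y/\sqrt k)$, while its true loss is $y^2$. Labels below $\sqrt\eps$ can be given up. The total overcharge is thus $O(\eta/\sqrt{\eps k})$, which is $O(\eps)$ for $k=\eta^2/\eps^3$.

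\paragraph{From Local Distributions to a ReLU.}
For this analysis to be tight, the optimal weight vector should consist of about $N$ blocks of about $T=N^a$ coordinates, with one nonzero coordinate per block. We view each block as a distribution on local assignments. Agreement of marginals is a linear condition, and we enforce it exactly by projecting the inputs onto a subspace. For each probability $p$ we add the constraint $[1/T-p]_+=1/T$, whose error is $\min\{p,1/T\}^2$. A point mass pays $1/T^2$, whereas a distribution spread over its block pays about $1/T$.

So we need a constraint system in which, if the formula is unsatisfiable, locally consistent distributions must be spread over almost their whole alphabet. A polynomial loss in either the number of blocks or the alphabet size would give the wrong exponent.

\paragraph{Few Blocks.}
We route a quasilinear PCP on a grid of constant dimension and apply a linear lossless condenser along each axis. The blocks are the axis-parallel planes. If the distribution on a line has support at most $T$, then the value at a random point nearly determines the whole line, even though $T$ may far exceed the size of the grid. We sample a value at one point and transport it to all others. The planes force the resulting assignment to satisfy almost all constraints.

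\paragraph{Small Alphabets.}
A plane has far more than $T$ assignments. We replace it by a tree of linear sketches, in which each sketch is the sum of those at its children. Sparse distributions on sketches can be decoded from the leaves upward, at the price of a constant factor in the error per level. A balanced tree gives alphabet $T^{O(1)}$. We then repeat the construction with a tree of constant height that adds one short piece at a time. Only one full sketch is then free in each block, so the alphabet is close to $T$. To compare different hash functions without storing two sketches, we build each from many short ones and replace these one at a time.

\section{Conclusions and Open Questions}\label{sec:open}

Under Hypothesis~\ref{hyp}, enumeration combined with convex optimization is an essentially optimal way to train one ReLU, for every polynomial relation between $\eta$ and $\eps$. Our bounds leave a power $o(1)$ in the exponent undetermined.

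Two further questions remain. For nonnegative labels and $\eta=1$, the exponent is $1/\eps^2$ at output norm $1$ and $1/\eps$ at unbounded norm. What is it in between? Also, our lower bounds require the output to be a ReLU. What is the tradeoff for improper learning?

\appendix

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are base two, and $N$ is always sufficiently large. We write $d(\mu,\nu)$ for total variation distance, $\mu|_U$ for a marginal, and $f\mu$ for the law of $f(z)$ when $z\sim\mu$. We freely use $d(f\mu,f\nu)\le d(\mu,\nu)$ and $d(f\mu,g\mu)\le\Pr_\mu[f\ne g]$. A distribution is \emph{$T$-sparse} if its support has at most $T$ elements.

We rely on two published results. The first is the quasilinear PCP theorem, followed by the standard linear-size reductions to bounded-degree problems.

\begin{theorem}[\cite{BS08,Din07,PY91}]\label{thm:pcp}
There are constants $B\ge3$ and $\rho>0$ such that a 3CNF formula $\psi$ with $N$ clauses can be mapped in polynomial time to either of the following, with $N\le M\le N\poly\log N$.
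\begin{enumerate}
\item A 3CNF formula with $M$ clauses, with each variable in at most $B$ of them. It is satisfiable if $\psi$ is. Otherwise every assignment violates at least $\rho M$ clauses.
\item A graph $(V,E)$ with $M$ vertices and degree at most $B$, and an integer $0\le\ell_0\le|E|$. Its maximum cut is at least $\ell_0+\rho M$ if $\psi$ is satisfiable, and at most $\ell_0$ otherwise.
\end{enumerate}
\end{theorem}

A finite family of maps $(g_i)$ is a \emph{$(T,\beta)$-condenser} if $\E_i|g_i(F)|\ge(1-\beta)|F|$ for every set $F$ of at most $T$ inputs, where $i$ is uniform.

\begin{theorem}[{\cite[Theorem 3.3]{GUV09}}]\label{thm:guv}
Let $q,h\ge2$ be powers of two and let $D,u\ge1$. There is an $(h^u,Dhu/q)$-condenser consisting of $q$ linear maps $\F_2^D\to\F_2^{u\log q}$. It can be constructed deterministically in time $\poly(q,h,D,u)$.
\end{theorem}

The maps are $f\mapsto((f^{h^j}\bmod E)(y))_{0\le j<u}$ for $y\in\F_q$, where $E\in\F_q[Y]$ is irreducible of degree $D$ and $\deg f<D$. We restrict $f$ to have coefficients in $\F_2$. The maps are $\F_2$-linear because $h$ is a power of two.

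\begin{lemma}\label{lem:dec}
Let $(g_i)$ be a $(T,\beta)$-condenser.
\begin{enumerate}
\item For each $T$-sparse $\nu$ there are maps $\Dec_i$ with $\Pr_{i,\,z\sim\nu}[\Dec_i(g_i(z))\ne z]\le\beta$.
\item If $\nu,\nu'$ are $T/2$-sparse, then $d(\nu,\nu')\le\E_i\,d(g_i\nu,g_i\nu')+2\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the support of $\nu$ by decreasing probability, and decode to the first preimage. In the set $F_j$ of the first $j$ elements, exactly $|g_i(F_j)|$ are decoded correctly. Part 1 follows because $\nu$ is a mixture of the uniform distributions on the sets $F_j$. For part 2, use the decoders of $(\nu+\nu')/2$. Their errors under $\nu$ and $\nu'$ sum to at most $2\beta$.
\end{proof}

We also need a condenser of nearly optimal length that is a concatenation of short pieces. For a tuple $I=(i_1,i_2,\dots)$ write $g_I=(g_{i_1},g_{i_2},\dots)$.

\begin{lemma}\label{lem:pieces}
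Fix an integer $r\ge1$. Given $D,T\ge2$ and $\beta\in(0,1)$, let $\Lambda=D\log(2T)/\beta$. In time $\Lambda^{O(1)}$ one can construct $q=\Lambda^{O(1)}$ linear maps $g_i:\F_2^D\to\F_2^\ell$ such that $(g_I)_{I\in[q]^r}$ is a $(2T,\beta)$-condenser and
\[
(r+1)\ell\le(1+1/r)^2\log T+O(\log\Lambda).
\]
The implied constants depend only on $r$.
\end{lemma}
\begin{proof}
Let $Q$ be the least power of two that is at least $4rD(\log T+3)/\beta$. Put $h=Q^r$ and $q=Q^{r+1}$, and let $u$ be least with $P:=h^u-1\ge(2T)^{1/r}$. Then $u\le\log T+3$, so Theorem~\ref{thm:guv} gives a $(P+1,\beta_0)$-condenser with $\beta_0=\beta/(4r)$. Its output length is
\[
\ell=(1+1/r)\,u\log h\le(1+1/r)\big(\tfrac1r\log T+2+\log h\big),
\]
as required.

Let $F$ be any nonempty set. Choose $z\in F$ and $i$ uniformly, and let $F'=\{z'\in F:g_i(z')=g_i(z)\}$. We claim that
\begin{equation}\label{eq:fiber}
\Pr\big[\,|F'|-1>(|F|-1)/P\,\big]\le4\beta_0 .
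\end{equation}
At most $2(|F|-|g_i(F)|)$ elements of $F$ collide with another one. So if $|F|\le P+1$, then $z$ collides with probability at most $2\beta_0$. If $F$ is larger, add to $z$ a uniformly random $P$-subset of $F\setminus\{z\}$. Since $z$ is uniform in the resulting set, it collides inside that set with probability at most $2\beta_0$. Conditioned on the event in~\eqref{eq:fiber}, it does so with probability at least $1-(1-1/P)^P\ge1/2$. This proves~\eqref{eq:fiber}.

Now let $|F|\le2T$ and apply $g_{i_1},\dots,g_{i_r}$ in turn. Given the earlier indices and hash values, $z$ is uniform in its current fiber. By~\eqref{eq:fiber}, with probability at least $1-\beta$ the final fiber has at most $(2T-1)/P^r<1$ other elements. Hence $\E_I|g_I(F)|\ge(1-\beta)|F|$.
\end{proof}

\section{Running Time Lower Bounds for Large Approximation Ratios}\label{sec:relu}

We reduce from the following problem.

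\begin{definition}
A \emph{system} $\Phi$ consists of Boolean variables and a list of \emph{scopes}. A scope $A$ is a nonempty set of variables with a nonempty list of \emph{tests}. A test is a predicate applied to three parities of variables of $A$. Let $\Sigma_A\subseteq\{0,1\}^A$ be the set of assignments that pass all tests of $A$. The system is \emph{satisfiable} if some global assignment passes all tests.

The \emph{size} of $\Phi$ is its number of scopes, and its \emph{width} is $\max_A|A|$. It has \emph{degree} at most $\Delta$, where $\Delta\ge2$, if each scope has at most $\Delta$ variables, has at most $\Delta$ tests, and intersects at most $\Delta$ scopes including itself.

For a family $\mu$ of distributions $\mu_A$ on $\{0,1\}^A$, put
\[
\cost(A;\mu)=\Pr_{z\sim\mu_A}[z\notin\Sigma_A]+\sum_{A'}d\big(\mu_A|_{A\cap A'},\,\mu_{A'}|_{A\cap A'}\big).
\]
Let $\cost_T(\Phi)$ be the minimum of $\sum_A\cost(A;\mu)$ over families of $T$-sparse distributions.
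\end{definition}

Linear equations over $\F_2$ and clauses of width three are both tests.

\begin{theorem}[Gap Theorem for Local Distributions]\label{thm:gap}
Fix rationals $a,\gamma>0$ and let $T=\lceil N^a\rceil$. A 3CNF formula with $N$ clauses can be mapped in polynomial time to a system $\Phi$ of size at most $N^{1+\gamma}$, degree at most $N^\gamma$ and width $O(\log N)$, with $|\Sigma_A|\le N^{a+\gamma}$ for all $A$, such that:
\begin{itemize}
\item (Completeness) If the formula is satisfiable, so is $\Phi$.
\item (Soundness) Otherwise $\cost_T(\Phi)\ge N^{1-\gamma}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{sec:gap}. We first derive its consequences.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Apply Theorem~\ref{thm:gap} with $\gamma_0=\gamma/10$ in place of $\gamma$. Let $t$ and $\Delta$ be the size and degree of $\Phi$. Its width is $O(\log N)$, so we can list every $\Sigma_A$. Put
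\[
K=\lceil N^{(1+\gamma_0)/2}\rceil\ge\sqrt t,\qquad R=\lceil N^{1+a+2\gamma_0}\rceil\ge\sum_A|\Sigma_A| .
\]
There is one coordinate $*$, and one coordinate $(A,z)$ for each scope $A$ and each $z\in\Sigma_A$. For a vector $\bw$ write $p_*=2w_*$ and $p_A(z)=2Kw_{A,z}$. Let $\cV$ be the subspace on which $\sum_zp_A(z)=p_*$ for all $A$, and the signed measures $p_A,p_{A'}$ have the same marginal on $A\cap A'$ for all $A,A'$. The orthogonal projection $\Pi$ onto $\cV$ is rational and computable in polynomial time.

The sample has $m=3R$ elements.
\begin{itemize}
\item (Support Constraints) For each $(A,z)$, the input $\Pi\big(\frac1{2KT}\be_*-\frac12\be_{A,z}\big)$ with label $\frac1{4KT}$. We add copies of $(\mathbf0,0)$ until there are $R$ samples of this kind.
\item (Anchor Constraints) $R$ copies each of $(\Pi\be_*,\frac12)$ and $(\frac12\Pi\be_*,\frac14)$.
\end{itemize}
All inputs lie in $\cB^n$. Replacing $\bw$ by $\Pi\bw$ changes no prediction, so we only consider $\bw\in\cV$. If $p_*=1$ and there is no bias, the anchors have no error, and the residual on the constraint $(A,z)$ is
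\begin{equation}\label{eq:res}
\frac1{4K}\Big(\Big[\frac1T-p_A(z)\Big]_+-\frac1T\Big)=-\frac1{4K}\min\Big\{p_A(z),\frac1T\Big\}.
\end{equation}

\paragraph{(Completeness)}
Let $p_*=1$, and let $p_A$ be the point mass at the restriction of a satisfying assignment. Then $\bw\in\cV$ and $\|\bw\|^2=\frac14+\frac t{4K^2}\le1$. By~\eqref{eq:res} the loss is $t/(48RK^2T^2)\le N^{-1-3a}$.

\paragraph{(Soundness)}
Consider a ReLU with bias $b$ and loss $\cL$. We may assume that $\cL$ is below a small absolute constant. Then the sign is positive, the unit is active on both anchors, and both anchor residuals are at most $\sqrt{3\cL}$ in absolute value. Hence $|b|$ and $|p_*-1|$ are $O(\sqrt\cL)$.

Remove the bias and then divide $\bw$ by $p_*$. The first step changes each prediction by at most $|b|$. The second multiplies each prediction by $1+O(\sqrt\cL)$, and the predictions have root mean square $O(1)$. So we obtain a ReLU with no bias, with $p_*=1$, and with loss $O(\cL)$.

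Let $\lambda_A=\sum_z|\min\{p_A(z),1/T\}|$. By~\eqref{eq:res} and Cauchy--Schwarz, $\sum_A\lambda_A=O(KR\sqrt\cL)$.

We claim that there is a $T$-sparse distribution $\mu_A$ on $\Sigma_A$ with $\|\mu_A-p_A\|_1\le4\lambda_A$. At most $T\lambda_A$ entries of $p_A$ are $1/T$ or larger, and the other entries have total absolute value at most $\lambda_A$. If $\lambda_A<1$, keep the large entries and normalize them. This moves $p_A$ by at most $2\lambda_A$. If $\lambda_A\ge1$, take any point mass on $\Sigma_A$, which is nonempty because $p_A$ sums to $1$. As $\|p_A\|_1\le1+2\lambda_A$, the distance is at most $4\lambda_A$.

Since $\bw\in\cV$, the marginals of $\mu_A$ and $\mu_{A'}$ on $A\cap A'$ are within $2\lambda_A+2\lambda_{A'}$ in total variation. Therefore
\[
N^{1-\gamma_0}\le\cost_T(\Phi)\le4\Delta\sum_A\lambda_A=O(\Delta KR\sqrt\cL).
\]
This gives $\cL=\Omega(N^{-1-2a-9\gamma_0})$, which exceeds $N^{-1-2a-\gamma}$.
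\end{proof}

The instances satisfy $|S|=\poly(N)$. So distinguishing the two cases in time $|S|^{O(N^{1-\Omega(1)})}$ contradicts Hypothesis~\ref{hyp}.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Take $a$ slightly larger than $c/(1-c)$, and then $\gamma$ small. We can ensure that $c(1+a+\gamma)<a-\gamma$ and $(1+a+\gamma)(1-c-\delta)<1$. By the first inequality, an $m^c$-approximation distinguishes the two cases of Theorem~\ref{thm:red}. By the second, $m^{1-c-\delta}\le N^{1-\Omega(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add} for $c\ge1$, and of part 3 for all $c$]
Let $1\le c<3/2$, so that $\kappa=\kappa^+=\eps^{-(3-2c)}$. The number $a_0=(c-1)/(3-2c)$ satisfies $c(1+2a_0)=1+3a_0$ and $(1+2a_0)(3-2c)=1$. Take $a$ slightly larger than $a_0$, and then $\gamma$ small, so that
\[
c(1+2a+\gamma)<1+3a\qquad\text{and}\qquad(1+2a+\gamma)(3-2c)(1-\delta)<1 .
\]
Choose a rational $\eps$ between $\frac14N^{-1-2a-\gamma}$ and $\frac12N^{-1-2a-\gamma}$. Run the supposed algorithm on the sample of Theorem~\ref{thm:red}, stopping it at its time bound. Accept if it returns a ReLU of loss at most $2\eps$.

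If the formula is satisfiable, the first inequality gives $\opt\le\eps^c\le\eps$, and we accept. Otherwise no such ReLU exists. The second inequality gives $\kappa^{1-\delta}\le N^{1-\Omega(1)}$, a contradiction. The labels are nonnegative and soundness covers all weights, so all three parts follow.

For $c<1$ we have $\kappa^+=1/\eps$. Part 3 then follows from the case $c=1$, since $\opt\le\eps$ implies $\opt\le\eps^c$.
\end{proof}

\section{Hardness of Finding Sparse Local Distributions}\label{sec:gap}

Theorem~\ref{thm:gap} follows from two lemmas. The first gives few scopes, and the second shrinks their alphabets.

\begin{lemma}[Few Scopes]\label{lem:outer}
Fix a rational $a>0$ and an integer $L\ge4$, and let $T=\lceil N^a\rceil$. A 3CNF formula with $N$ clauses can be mapped in polynomial time to a system $\Phi_0$ of size at most $N$ and degree at most $N^{3/L}$. If the formula is satisfiable, so is $\Phi_0$. Otherwise $\cost_T(\Phi_0)\ge N^{1-3/L}$.
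\end{lemma}

\begin{lemma}[Alphabet Reduction]\label{lem:comp}
Fix an integer $r\ge1$. Let $\Phi$ have size $t$, degree at most $\Delta$ and width $\omega$. Let $T\ge2$, $\beta\in(0,1)$ and $\Lambda=\Delta\log(2T)/\beta$. In time $\poly(t,\Lambda)$ one can construct a system $\Phi'$ of size $t\Lambda^{O(1)}$ and degree $\Lambda^{O(1)}$ that is satisfiable if $\Phi$ is, and such that
\[
\cost_T(\Phi)\le\Delta\cdot2^{O(H)}\big(\cost_T(\Phi')+\beta t\big).
\]
For some $\ell^*\le(1+1/r)^2\log T+O(\log\Lambda)$, one can achieve either of the following.
\begin{enumerate}
\item[(i)] $H=\lceil\log\Delta\rceil+1$, and $\Phi'$ has width at most $3\ell^*$.
\item[(ii)] For a given integer $p\ge1$: $H=\lceil\omega/p\rceil+2$, the width of $\Phi'$ is at most $3\ell^*+p$, and $|\Sigma_A|\le2^{\ell^*+p}$ for every scope $A$ of $\Phi'$.
\end{enumerate}
The implied constants depend only on $r$.
\end{lemma}

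\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $r$ with $a(1+1/r)^2\le a+\gamma/3$, and let $p=\lceil(\gamma/3)\log N\rceil$. Start with $\Phi_0$. Apply version (i) of Lemma~\ref{lem:comp}, and then version (ii).

We maintain size at most $N^{1+O(1/L)}$, degree $N^{O(1/L)}$ and, in the unsatisfiable case, cost at least $N^{1-O(1/L)}$. The constants in these exponents depend only on $r$. In both applications the factor $\Delta2^{O(H)}$ is $N^{O(1/L)}$. For the second application this holds because the first produces width $O(\log N)$, which makes $H$ a constant. The factor does not depend on the $\beta$ of the current application. So each time we can take $\beta=N^{-O(1/L)}$ small enough that the term $\beta t$ accounts for at most half of the known lower bound on the cost. Then $\Lambda=N^{O(1/L)}$, and the three bounds are preserved.

The final system has width $O(\log N)$ and satisfies $\log|\Sigma_A|\le(a+2\gamma/3+O(1/L))\log N$. It remains to take $L$ large enough in terms of $r$ and $\gamma$.
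\end{proof}

\subsection{Few Scopes: Proof of Lemma~\ref{lem:outer}}

In this subsection, implied constants may depend on $a$ and $L$.

\paragraph{Routing.}
Take the formula with $M$ clauses from Theorem~\ref{thm:pcp}, and let $b$ be the least power of two with $b^L\ge3M$. Place the variables at distinct points of $[b]^L$, and do the same with the clauses. The variable--clause incidence graph is a union of $B$ matchings. Extend each matching to a permutation of $[b]^L$.

Every permutation of $[b]^L$ is a product of $2L-1$ permutations, each of which changes only one fixed coordinate. We recall the argument~\cite{Ben65}. Write the grid as $[b]\times Y$. Joining the $Y$-part of each point to the $Y$-part of its image gives a $b$-regular bipartite multigraph, whose edges we color properly with $[b]$. First change the first coordinate of each point to its color. Then permute each of the $b$ layers recursively, and finally correct the first coordinate.

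Each point now gets $c_0=O(1)$ bits: one variable bit, and one bit for each stage of each matching. For a stage with permutation $\phi$ and each point $x$, require that the bit of this stage at $\phi(x)$ equal the bit of the previous stage at $x$. The variable bit serves as stage zero. At the point of each clause, require that the bits arriving there satisfy the clause. The other points get a trivial constraint.

The constraints form $O(1)$ \emph{groups}. Each group has a permutation $\phi$ that changes at most one fixed coordinate, and has one constraint for each point $x$, reading at most three bits at $x$ and $\phi(x)$. For the clause group, $\phi$ is the identity. If the formula is satisfiable, all constraints can be satisfied. Otherwise every assignment violates at least $\rho M=\Omega(b^L)$ of them, because the paths into different clauses use different constraints.

\paragraph{Encoding.}
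Let $q$ be the least power of two that is at least $b\log^{2L}N$. Theorem~\ref{thm:guv} with $h=2$ and $u=\lceil\log T\rceil$ gives a linear $(T,bu/q)$-condenser $(g_j)_{j\in[q]}$ on $\F_2^b$. Identify $[q]$ with $[b]\times[q/b]$, and let $\pi$ be the projection to $[b]$. Then $[q]^L$ is a disjoint union of copies of $[b]^L$, and each $\phi$ acts on every copy. Define
\[
h_j(v)=(v_{\pi(j)},\,g_j(v))\in\F_2^s,\qquad s=1+u\log q=O(\log^2N).
\]
For each $x\in[q]^L$, the system has a block $Z_x$ of $c_0s^L$ variables. An assignment $z\in(\F_2^b)^{\otimes L}\otimes\F_2^{c_0}$ to the routed instance is encoded by
\begin{equation}\label{eq:enc}
Z_x=(h_{x_1}\otimes\dots\otimes h_{x_L}\otimes\mathrm{id})(z).
\end{equation}
The $c_0$ entries of $Z_x$ with index $(1,\dots,1,\cdot)$ are its \emph{plain bits}. Under~\eqref{eq:enc} they are the bits of $z$ at $(\pi(x_1),\dots,\pi(x_L))$.

All lines and planes below are axis-parallel. Let $\lambda$ be a line in direction $i$. Call an assignment $Z_\lambda=(Z_x)_{x\in\lambda}$ a \emph{codeword} if there are $c_0s^{L-1}$ vectors $v_k\in\F_2^b$ such that, for every $x\in\lambda$, the fibers of $Z_x$ along the $i$-th tensor factor are the vectors $h_{x_i}(v_k)$. Codewords form a linear space, and a codeword determines its vectors $v_k$.

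There is one scope for each plane, consisting of the blocks of its points. It has two kinds of tests:
\begin{itemize}
\item linear equations stating that each of its lines carries a codeword;
\item every routed constraint, in any copy of $[b]^L$, whose points lie in the plane, applied to the plain bits.
\end{itemize}
The size is $t_0=\binom L2q^{L-2}$, which lies between $N^{1-2/L}$ and $N$. The degree is $q^2\poly\log N\le N^{3/L}$.

\paragraph{(Completeness)}
If $z$ satisfies the routed instance, then~\eqref{eq:enc} passes all tests.

\paragraph{(Soundness)}
Let $\mu$ be a $T$-sparse family, let $\theta_A=\cost(A;\mu)$, and let $\theta$ be the average of the $\theta_A$. It suffices to show that $\theta=\Omega(1)$.

For each line $\lambda$, fix a plane containing it and let $\mu_\lambda$ be the marginal from that plane. Define $\mu_x$ for points in the same way. The corresponding marginal of any other plane $A$ containing the line or point is within $\theta_A$ of it.

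Under $\mu_\lambda$, each vector $v_k$ has a $T$-sparse law, where we set $v_k=0$ on non-codewords. By Lemma~\ref{lem:dec} and a union bound over $k$, there are maps $\Dec_{\lambda,x}$ for which
\[
e_i(x):=\Pr_{\mu_\lambda}\big[Z_\lambda\text{ is a codeword and }\Dec_{\lambda,x}(Z_x)\ne Z_\lambda\big]
\]
has average at most $\beta':=c_0s^{L-1}bu/q=O(1/\log N)$ over $x\in\lambda$. Here $i$ is the direction of $\lambda$. For $x,y\in\lambda$, let $f^i_{x\to y}(\xi)$ be the block at $y$ of $\Dec_{\lambda,x}(\xi)$. Every plane $A$ containing $\lambda$ then satisfies
\begin{equation}\label{eq:transport}
\Pr_{\mu_A}\big[f^i_{x\to y}(Z_x)\ne Z_y\big]\le2\theta_A+e_i(x).
\end{equation}

We build a random global assignment. Choose a uniform point $o$ and draw $\xi_0\sim\mu_o$. For each point $x$ put $x^i=(x_1,\dots,x_i,o_{i+1},\dots,o_L)$, and define
\[
\xi_0(x)=\xi_0,\qquad\xi_i(x)=f^i_{x^{i-1}\to x^i}\big(\xi_{i-1}(x)\big).
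\]
Assign $\xi_L(x)$ to the block $Z_x$.

Fix a group, and let $j$ be the coordinate that its permutation $\phi$ may change. For the moment fix $o$ and $x$, and put $y=\phi(x)$. Let $A_i$ be the plane through $x^{i-1}$ with directions $i$ and $j$. When $i=j$, use any fixed second direction. This plane contains $x^{i-1},y^{i-1},x^i$ and $y^i$.

Let $\delta_i$ be the distance between the law of $(\xi_i(x),\xi_i(y))$ and the law of $(Z_{x^i},Z_{y^i})$ under $\mu_{A_i}$, and set $\delta_0=0$. The law of $(\xi_{i-1}(x),\xi_{i-1}(y))$ is within $\delta_{i-1}+\theta_{A_i}$ of the law of $(Z_{x^{i-1}},Z_{y^{i-1}})$ under $\mu_{A_i}$. For $i>1$ this holds because both points lie in $A_{i-1}\cap A_i$, and for $i=1$ because both equal $o$. Applying~\eqref{eq:transport} twice gives
\[
\delta_i\le\delta_{i-1}+5\theta_{A_i}+e_i(x^{i-1})+e_i(y^{i-1}).
\]
The constraint of the group at $x$ is a test of $A_L$. So our assignment violates it with probability at most $\delta_L+\theta_{A_L}$.

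Now average over uniform $o$ and $x$. Each of $x^{i-1}$ and $y^{i-1}$ is a uniform point, and $A_i$ is uniform among the planes with its two directions. Thus $\E\,\theta_{A_i}\le\binom L2\theta$, and each term $e_i$ has expectation at most $\beta'$. The expected fraction of violated constraints is therefore $O(\theta+\beta')$. If the formula is unsatisfiable, every assignment violates an $\Omega(1)$ fraction in each copy of $[b]^L$. Since $\beta'=o(1)$, we conclude that $\theta=\Omega(1)$. \qed

\subsection{Alphabet Reduction: Proof of Lemma~\ref{lem:comp}}

\paragraph{Sketches.}
Each variable shares a scope with fewer than $\Delta^2$ others. So we can color the variables with $D=\Delta^2$ colors such that no scope repeats a color. If $U$ is a subset of a scope, identify $z\in\{0,1\}^U$ with the vector in $\F_2^D$ that has each bit at the position of its color and zeros elsewhere.

Take the maps $g_i$ of Lemma~\ref{lem:pieces} and put $\ell^*=(r+1)\ell+3$. For a test $\chi$, let $\chi(z)\in\F_2^3$ be its three parities, with variables outside $U$ set to zero. For $J\in[q]^{r+1}$, the \emph{sketch} of $z$ is
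\[
\sigma_J(z)=(g_J(z),\chi(z))\in\F_2^{\ell^*}.
\]
The test $\chi$ will be clear from the context. If $U$ is the disjoint union of $V$ and $W$, then $\sigma_J(z)=\sigma_J(z|_V)+\sigma_J(z|_W)$.

\paragraph{Construction.}
For each scope $A$, each test $\chi$ of $A$ and each scope $A'$ that intersects $A$, we build a binary tree \emph{for $A$}. Its nodes are nonempty subsets of $A$, and its root is $A$. Each internal node is the disjoint union of its two children, and $A\cap A'$ is one of the nodes.
\begin{itemize}
\item In version (i), join balanced trees on $A\cap A'$ and $A\setminus A'$ whose leaves are singletons. The second tree may be empty.
\item In version (ii), cut $A\cap A'$ and $A\setminus A'$ into as few pieces of size at most $p$ as possible. Add the pieces one at a time, starting with those of $A\cap A'$. Every internal node then has a child that is a leaf.
\end{itemize}
In both versions the height is at most $H$.

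The system $\Phi'$ keeps the variables of $\Phi$. For each set $U$ that occurs as a node, it has an $\ell$-bit register $G_{U,i}$ for every $i\in[q]$. \emph{These registers are shared by all trees in which $U$ occurs.} It also has a three-bit register $G_{U,\chi}$ whenever $U$ occurs in a tree with test $\chi$. Write $G_{U,J}$ for the tuple of registers indexed by $J$. Within a given tree, write $X_{U,J}=(G_{U,J},G_{U,\chi})$.

For each tree, each node $U$ and each $J\in[q]^{r+1}$ there is a scope $[U,J]$.
\begin{itemize}
\item If $U$ is a leaf, the scope contains the variables $z$ of $U$ and those of $X_{U,J}$. It tests that $X_{U,J}=\sigma_J(z)$.
\item If $U$ has children $V,W$, the scope contains $X_{U,J},X_{V,J},X_{W,J}$, and it tests that $X_{U,J}=X_{V,J}+X_{W,J}$. If $V$ is a leaf, it also tests that $X_{V,J}$ lies in the linear space $\sigma_J(\{0,1\}^V)$, and likewise for $W$.
\item If $U$ is the root, the scope also tests that $G_{U,\chi}$ satisfies the predicate of $\chi$.
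\end{itemize}

At most $2\Delta^3q^{r+1}$ new scopes are built for each $A$. They intersect only new scopes built for those $A'$ that intersect $A$. Each has $O(\ell^*)$ tests. This gives the bounds on size, degree and width. In version (ii), a leaf scope has at most $2^p$ valid assignments. A valid assignment to an internal scope is determined by the two sketches of the children, one of which takes at most $2^p$ values. So there are at most $2^{\ell^*+p}$ of them.

\paragraph{(Completeness)}
Given a satisfying assignment $z$ of $\Phi$, set $G_{U,i}=g_i(z|_U)$ and $G_{U,\chi}=\chi(z|_U)$.

\paragraph{(Soundness)}
Let $\tau$ be a $T$-sparse family that attains $\cost_T(\Phi')$. Let $\theta_A$ be $\beta$ plus the total cost of the new scopes built for $A$, so that
\[
\sum_A\theta_A=\cost_T(\Phi')+\beta t .
\]
Put $C=10r+20$. The main step is to decode one tree.

\begin{proposition}\label{prop:tree}
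Fix a tree for $A$, and let $\tau_{U,J}$ be the distribution of its scope $[U,J]$. There are $T$-sparse distributions $\nu_U$ on $\{0,1\}^U$ such that every node $U$ of height $h$ satisfies
\begin{align}
\E_J\,d\big(\tau_{U,J}|_{X_{U,J}},\ \sigma_J\nu_U\big)&\le C^{h+1}\theta_A,\label{eq:A}\\
d(\nu_U|_V,\ \nu_V)&\le C^{h+1}\theta_A\quad\text{for each child $V$ of $U$.}\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
We use induction on $h$. For a leaf $U$, let $\nu_U=\tau_{U,J_0}|_U$ for an arbitrary $J_0$. Each $\tau_{U,J}|_U$ is within $\theta_A$ of $\nu_U$, and the tests of $[U,J]$ fail with probability at most $\theta_A$. So the left side of~\eqref{eq:A} is at most $2\theta_A$.

Let $U$ have children $V,W$, and put $e=C^h\theta_A\ge\theta_A\ge\beta$. The scopes $[U,J]$ and $[V,J]$ share $X_{V,J}$, so by induction
\begin{equation}\label{eq:child}
\E_J\,d\big(\tau_{U,J}|_{X_{V,J}},\ \sigma_J\nu_V\big)\le2e .
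\end{equation}
Let $(\Dec_{V,I})_{I\in[q]^r}$ be the decoders for $\nu_V$ from Lemma~\ref{lem:dec}. Let $J^-$ and $J^+$ be the first and the last $r$ entries of $J$, and put
\[
z_V^\pm=\Dec_{V,J^\pm}(G_{V,J^\pm}).
\]
Consider the event that $z_V^-=z_V^+$ and $X_{V,J}=\sigma_J(z_V^-)$. If $J$ is uniform and $X_{V,J}\sim\sigma_J\nu_V$, it fails with probability at most $2\beta$. By~\eqref{eq:child}, it fails with probability at most $4e$ under $\tau_{U,J}$. The same holds for $W$. Put $z^\pm=(z_V^\pm,z_W^\pm)\in\{0,1\}^U$. Taking the tests of $[U,J]$ into account, we get
\begin{equation}\label{eq:good}
\Pr_{J,\ \tau_{U,J}}\big[z^-=z^+\text{ and }X_{U,J}=\sigma_J(z^-)\big]\ge1-9e .
\end{equation}

Let $\zeta_J$ be the law of $z^-$ under $\tau_{U,J}$. It is $T$-sparse because $\tau_{U,J}$ is. We show that it hardly depends on $J$. Obtain $J'$ from $J$ by deleting the first entry and appending a fresh uniform one, so that $(J')^-=J^+$. The scopes $[U,J]$ and $[U,J']$ share $G_{V,J^+}$ and $G_{W,J^+}$. Hence the law of $z^+$ under $\tau_{U,J}$ is within $\theta_A$ of $\zeta_{J'}$. By~\eqref{eq:good}, $\E\,d(\zeta_J,\zeta_{J'})\le10e$.

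After $r+1$ such steps the tuple is independent of $J$. So some $J_0$ satisfies
\[
\E_J\,d(\zeta_J,\zeta_{J_0})\le10(r+1)e .
\]
Set $\nu_U=\zeta_{J_0}$. By~\eqref{eq:good}, the left side of~\eqref{eq:A} is at most $9e+10(r+1)e\le Ce$. Applying $\Dec_{V,J^-}$ in~\eqref{eq:child} gives $\E_J\,d(\zeta_J|_V,\nu_V)\le2e+\beta$. So the left side of~\eqref{eq:B} is at most $3e+10(r+1)e\le Ce$.
\end{proof}

It remains to compare different trees. Put $E_A=C^{H+1}\theta_A$. Suppose that $U$ is a node of a tree for $A$ and of a tree for $A'$, where possibly $A=A'$. Let $\nu,\nu'$ be its two decoded distributions. The two scopes $[U,J]$ share $G_{U,J^-}$. So~\eqref{eq:A} and part 2 of Lemma~\ref{lem:dec} give
\begin{equation}\label{eq:compare}
d(\nu,\nu')\le E_A+E_{A'}+\theta_A+2\beta\le4(E_A+E_{A'}).
\end{equation}
Let $\mu_A$ be the root distribution of any one tree for $A$. By~\eqref{eq:compare}, it is within $8E_A$ of the root distribution of every other tree for $A$.

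In a tree with test $\chi$, the root distribution fails $\chi$ with probability at most $E_A+\theta_A$, by~\eqref{eq:A} and the test at the root. Thus $\mu_A$ fails each test of $A$ with probability at most $10E_A$.

If $A'$ intersects $A$, take a tree for $A$ and a tree for $A'$ that both have $A\cap A'$ as a node. Sum~\eqref{eq:B} along the path from the root of the first tree to this node. This shows that the marginal of the root distribution on $A\cap A'$ is within $2E_A$ of the distribution at the node. The same holds in the second tree with $2E_{A'}$. Together with~\eqref{eq:compare}, we obtain
\[
d\big(\mu_A|_{A\cap A'},\ \mu_{A'}|_{A\cap A'}\big)\le14(E_A+E_{A'}).
\]
Summing over tests and pairs gives
\[
\cost_T(\Phi)\le38\Delta\sum_AE_A=38\Delta\,C^{H+1}\big(\cost_T(\Phi')+\beta t\big),
\]
which proves Lemma~\ref{lem:comp}. \qed

\section{Running Time Lower Bounds for Errors Below the Optimum}\label{sec:cut}

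It remains to prove parts 1 and 2 of Theorem~\ref{thm:add} for $c<1$. A constant gap suffices here. Take the graph from Theorem~\ref{thm:pcp}. By adding isolated vertices and decreasing $\rho$, we may assume that $M$ is a perfect square.

\begin{lemma}\label{lem:cut}
Consider either strict training with nonnegative labels or relaxed training with arbitrary labels. Given the graph and a rational $y\in(0,1/2]$, one can compute in polynomial time a sample with $\opt\le y^2$ and a number $\cL_0$ such that:
\begin{itemize}
\item (Completeness) If the maximum cut is at least $\ell_0+\rho M$, then $\opt\le\cL_0-\Omega(y/\sqrt M)+O(1/M)$.
\item (Soundness) If it is at most $\ell_0$, then every permitted output has loss at least $\cL_0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:add}, parts 1 and 2, for $c<1$]
Choose rationals $\eps=\Theta(M^{-1/(2-c)})$ and $y\in[\eps^{c/2}/4,\eps^{c/2}/2]$. Then $\opt\le\eps^c$, and $y\sqrt M=\Theta(\eps^{c-1})$ tends to infinity. So the gap in Lemma~\ref{lem:cut} is $\Omega(\eps^{c/2}/\sqrt M)$. This exceeds $\eps$ if the constant in the choice of $\eps$ is small. Since $\kappa=\eps^{c-2}=\Theta(M)$ and $M\le N\poly\log N$, the supposed algorithm contradicts Hypothesis~\ref{hyp}.
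\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Both constructions have a coordinate for each vertex, and the two samples $(\pm\frac12(\be_u-\be_v),y)$ for each edge $\{u,v\}$. Let $F_0(\bw)=\sum_{\{u,v\}\in E}|w_u-w_v|$. This function is convex, and it is $B$-Lipschitz in the $\ell_1$ norm.

\paragraph{Strict Training.}
Let $C=\lceil B^2/\rho\rceil$. For each vertex $v$, add $C$ copies of each of $(\pm\frac12\be_v,y)$, so that $m=\Theta(M)$. The labels are positive, so we need only consider positive ReLUs. Their total squared error is
\begin{equation}\label{eq:total}
my^2-yF(\bw)+\sum_i[\bw\cdot\bx_i]_+^2,
\end{equation}
where $F(\bw)=F_0(\bw)+C\|\bw\|_1$. Put $F^*=C\sqrt M+2\ell_0/\sqrt M$.

(Completeness) Encode a large cut by $w_v=\pm1/\sqrt M$. Then $F(\bw)\ge F^*+2\rho\sqrt M$, and the last sum in~\eqref{eq:total} is $O(1)$.

(Soundness) For $\bw\in\cB^n$, let $\bv\in\{\pm1/\sqrt M\}^V$ have the signs of $\bw$, and let $r=\|\bw-\bv\|$. Expanding $r^2$ gives $\|\bw\|_1\le\sqrt M(1-r^2/2)$. Also $F_0(\bw)\le2\ell_0/\sqrt M+B\sqrt M\,r$. Hence
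\[
F(\bw)\le F^*+\sqrt M\,(Br-Cr^2/2)\le F^*+\rho\sqrt M .
\]
We take $\cL_0=y^2-y(F^*+\rho\sqrt M)/m$.

\paragraph{Relaxed Training.}
Use two more coordinates, $0$ and $*$. For each vertex $v$, add $B$ copies of each of $(\frac12(\pm\be_v-\be_0),-y)$. Add $2\ell_0$ copies of $(\frac12\be_0,-y)$. There are now $m_0=\Theta(M)$ samples. On them, a positive ReLU has total squared error~\eqref{eq:total}, with $m_0$ in place of $m$ and
\[
F(\bw)=F_0(\bw)-B\sum_v\big([w_v-w_0]_++[-w_v-w_0]_+\big)-2\ell_0[w_0]_+ .
\]
Finally add $m_0$ copies of $(\be_*,y)$, and take $\cL_0=y^2/2$.

(Completeness) Encode a large cut by $w_v=\pm\frac1{2\sqrt M}$, and set $w_0=\frac1{2\sqrt M}$ and $w_*=y$. Then $\|\bw\|\le1$ and $F(\bw)\ge\rho\sqrt M$. The last sum in~\eqref{eq:total} is $O(1)$, and the copies of $(\be_*,y)$ have no error.

(Soundness) A negative ReLU has total error at least $m_0y^2$ on the copies of $(\be_*,y)$. For a positive ReLU, clip each $w_v$ to absolute value at most $[w_0]_+$. This changes $w_v$ by at most $[w_v-w_0]_++[-w_v-w_0]_+$. By convexity, $F_0$ is at most $2\ell_0[w_0]_+$ at the clipped vector. Hence $F(\bw)\le0$ for every $\bw$, and the total error is again at least $m_0y^2$.

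In both constructions the zero function has loss $y^2$, so $\opt\le y^2$.
\end{proof}

\section{Training Algorithms}\label{sec:alg}

\begin{lemma}\label{lem:alg1}
Given an integer $k\ge1$ and $\xi>0$, one can find in time $|S|^{O(k)}\poly\log(1/\xi)$ a ReLU with $\bw\in\cB^n$ and loss at most
\[
\opt+\min\big\{4(\opt/k)^{1/2},\ 5(\opt^2/k)^{1/3}\big\}+\xi .
\]
\end{lemma}

\begin{lemma}\label{lem:alg2}
If the labels are nonnegative, then for every integer $k\ge1$ one can find in time $|S|^{O(k)}$ a ReLU, of unrestricted norm, with loss at most $\opt+4/k$.
\end{lemma}

Theorem~\ref{thm:alg} follows. Lemma~\ref{lem:alg1} with $k=\lceil1000\kappa\rceil$ and $\xi=\eps/2$ solves the strict problem. For the relaxed problem with nonnegative labels, use either that algorithm or Lemma~\ref{lem:alg2} with $k=\lceil4/\eps\rceil$, whichever has the smaller $k$.

\begin{proof}[Proof of Lemma~\ref{lem:alg1}]
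We run the algorithm on the given labels and on their negations. So we may assume that an optimal ReLU is $[\bw^*\cdot\bx]_+$. Let $\lambda=1/\lceil\sqrt k\rceil$.

Some sum $\bv$ of at most $4k$ vectors $\pm\lambda\bx_i$ satisfies $|(\bw^*-\bv)\cdot\bx_i|\le\lambda$ for all $i$. To see this, start from $\bv=\mathbf0$. While some $i$ violates the inequality, add $\lambda\bx_i$ to $\bv$ with the sign of $(\bw^*-\bv)\cdot\bx_i$. Each step decreases $\|\bw^*-\bv\|^2$ by more than $\lambda^2$, so there are at most $1/\lambda^2\le4k$ steps.

The algorithm tries every sum $\bv$ of this form and every threshold $\tau\ge0$. Only $m+1$ thresholds need to be distinguished. Call sample $i$ \emph{kept} if $y_i>\tau$ and $\bv\cdot\bx_i\ge-\lambda$. Define
\[
\phi_i(u)=\begin{cases}([u]_+-y_i)^2+2y_i[-u]_+&\text{if $i$ is kept,}\\ \max\{y_i^2,\ ([u]_+-y_i)^2\}&\text{otherwise.}\end{cases}
\]
Each $\phi_i$ is convex and is at least $([u]_+-y_i)^2$. Minimize $\frac1m\sum_i\phi_i(\bw\cdot\bx_i)$ over $\cB^n$ to accuracy $\xi$ by the ellipsoid method, and return the best ReLU found.

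For the correct $\bv$, we bound the excess of $\phi_i$ over the true loss at $u_i=\bw^*\cdot\bx_i$. A sample that is not kept has no excess if $y_i\le0$ or $u_i\le0$. This includes every sample with $\bv\cdot\bx_i<-\lambda$. Any other sample that is not kept has $0<y_i\le\tau$, so its excess is at most $\tau^2$.

A kept sample has $u_i\ge-2\lambda$. Its excess is zero if $u_i\ge0$, and at most $4\lambda y_i$ otherwise. Let $O$ be the set of kept samples with $u_i<0$. Then $\frac1m\sum_{i\in O}y_i^2\le\opt$, and so
\[
\frac1m\sum_{i\in O}y_i\le\min\{\sqrt{\opt},\ \opt/\tau\}.
\]
The choice $\tau=0$ gives average excess at most $4\lambda\sqrt{\opt}$. If $\opt>0$, the choice $\tau=(\lambda\opt)^{1/3}$ gives at most $5(\lambda\opt)^{2/3}$. Since $\lambda^2\le1/k$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg2}]
As the labels are nonnegative, some optimal ReLU has the form $[\bw^*\cdot\bx]_+$. Let $s_j=\frac1m\sum_ix_{ij}^2$, and discard the coordinates with $s_j=0$. Choose rationals $r_j\in[\sqrt{s_j}/2,\sqrt{s_j}]$. By Cauchy--Schwarz, $\sum_j|w_j^*|r_j\le1$.

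Let $\bv$ equal $\mathrm{sgn}(w_j^*)\be_j/r_j$ with probability $|w_j^*|r_j$, and $\mathbf0$ with the remaining probability. Then $\E\bv=\bw^*$, and $\frac1m\sum_i(\bv\cdot\bx_i)^2\le4$ always holds. So the average $\bw$ of $k$ independent copies of $\bv$ satisfies
\[
\E\bw=\bw^*\qquad\text{and}\qquad\frac1m\sum_i\mathrm{Var}(\bw\cdot\bx_i)\le\frac4k .
\]
For $y\ge0$, the function
\[
([u]_+-y)^2-u^2=y^2-2y[u]_+-[-u]_+^2
\]
is concave in $u$. By Jensen's inequality, the expected loss of $\bw$ on sample $i$ exceeds that of $\bw^*$ by at most $\mathrm{Var}(\bw\cdot\bx_i)$. Hence some average of $k$ vectors from $\{\mathbf0\}\cup\{\pm\be_j/r_j\}_j$ has loss at most $\opt+4/k$. There are at most $(2n+1)^k$ such averages, and we try them all.
\end{proof}

\end{document}
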